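# On the Weights That Make Minimum Complexity Estimation Consistent for Every Code

Claude

*Autonomous unpublished manuscript*

***Abstract*—A least squares fit over a countable dense class of functions can be regularized by a codelength. Chi and Geman [3] showed that the fit may diverge in $L^2$ even for codes with very light tails, and that multiplying each codelength by a large weight repairs this. We determine what an arbitrary weight accomplishes for such codes. If the response is square integrable, the mean of the squared error, truncated at the weight of the selected function, tends to zero almost surely. If the regression function also lies outside the class, then a mode of convergence holds under all permutations of the code if and only if it follows from this one. For a uniform design, we deduce exactly which weights built from second and fourth moments give $L^2$ consistency for all classes and codes. For sub-Gaussian noise, with candidates and regression function in $L^p$, $2<p<\infty$, a suitable weight gives squared error of order $R_n^{1-2/p}$, where $R_n$ is the index of resolvability. No weight gives a larger exponent for all classes and codes.**

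***Index Terms*—Complexity regularization, consistency, index of resolvability, minimum description length, nonparametric regression.**

## I. Introduction

A class of functions rich enough to approximate every regression will also fit the noise. Minimum complexity estimation, developed by Barron and Cover [1], [2], restrains the fit by charging each candidate the length of its description. Chi and Geman [3] observed that the resulting consistency theorems survive any reshuffling of the codelengths. They also showed that convergence in $L^2$ can fail unless the charge reflects the size of the function. Their remedy, for responses with four moments, multiplies each codelength by a weight that is exponential in the second moment of the candidate and superlinear in its fourth moment.

How much weight is really needed? We give a necessary and sufficient condition. Each weight defines a truncated squared error, and the estimator converges in this error whenever $EY^2<\infty$. Conversely, if the regression function is not itself a candidate, any conclusion that does not follow from this convergence is false for a generic permutation of the code. All codes here satisfy the tail condition of [3].

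For weights built from second and fourth moments, the criterion singles out the kurtosis, so the exponential factor in [3] is unnecessary. We also take up the question, left open in [3], of how the complexity assignment affects rates. For candidates and regression functions in $L^p$, $2<p<\infty$, and sub-Gaussian noise, we find the best power of the index of resolvability that a weight can guarantee.

Section II sets out the estimator and earlier work. Section III states the results, ending with a version for densities. The Appendix contains the proofs.

## II. Weighted Complexity Penalties

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be independent and identically distributed, where $X$ has distribution $\mu$ on an arbitrary measurable space. Write $\|\cdot\|_p$ for the norm of $L^p=L^p(\mu)$, and $\|\cdot\|$ when $p=2$. We assume that $h(x)=E(Y\mid X=x)$ belongs to $L^2$, and put $\xi=Y-h(X)$.

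A *class* is a countable dense subset $\Gamma$ of $L^2$. A *code* is a function $L_1:\Gamma\to[1,\infty)$ satisfying the tail condition of [3]:

$$\sum_{f\in\Gamma}e^{-\epsilon L_1(f)}<\infty\qquad\text{for every }\epsilon>0.\tag{1}$$

A *weight* is any function $C:\Gamma\to[1,\infty)$. With $L=CL_1$, the estimator $\hat h_n$ minimizes

$$\frac{L(f)}n+\frac1n\sum_{i=1}^n(Y_i-f(X_i))^2$$

over $\Gamma$. The minimum is attained because $L$ has finite sublevel sets. Ties are broken by a fixed enumeration. The index of resolvability is

$$R_n=\min_{f\in\Gamma}\left\{\|f-h\|^2+\frac{L(f)}n\right\}.$$

Barron [2] proved that the risk is $O(R_n)$ when the response and all candidates lie in a fixed interval and the penalty is a large enough multiple of a codelength.

Chi and Geman [3] dropped boundedness, taking $X$ in $[0,1]$. For $C\equiv1$ and $EY^4<\infty$, they proved that almost surely $\hat h_n\to h$ in $\mu$-probability. By placing spikes where the sample does not fall, they gave an example with $\|\hat h_n\|\to\infty$. Finally, for $\Gamma\subset L^4$ and $EY^4<\infty$, they obtained $\|\hat h_n-h\|\to0$ a.s., for every code, from the weight

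$$C(f)=A(f)\log A(f),\qquad A(f)=(\|f\|_4^4+e)\,e^{2\|f\|^2}.\tag{2}$$

Other work bears on parts of the problem. Van de Geer and Wegkamp [4] characterize the consistency of unpenalized least squares in the empirical norm, which does not register unsampled spikes. Zhang [5] bounds minimum complexity density estimators in Rényi-type divergences. Grünwald and Mehta [6] convert such bounds into risk bounds for unbounded losses under a witness condition. In its basic form, this condition asks that a fixed fraction of every candidate's excess risk come from excess losses below a fixed level.

Mendelson [7] bounds empirical squared norms from below by truncating each function at its own level. The quantity $\kappa_p$ and the exponent $1-2/p$ used below already appear in his estimates for functions in $L^p$. Loss ranges that depend on the candidate are also used in the PAC-Bayesian bounds of [8].

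These later bounds provide sufficient conditions. A dense subset of $L^2[0,1]$ satisfies neither the basic witness condition nor a uniform moment bound, since it approximates $h$ plus arbitrarily thin spikes of unit norm. The penalty must exclude such functions, and our concern is exactly when it does.

## III. Which Weights Give Consistency?

For a weight $C$, define

$$d_C(f,h)=\int\min\{(f-h)^2,\,C(f)\}\,d\mu .$$

The truncation level varies with the candidate. For $C\equiv1$, convergence in $d_C$ is convergence in $\mu$-probability.

*Proposition 1:* If $EY^2<\infty$, then for every class, code, and weight,

$$d_C(\hat h_n,h)\to0\quad\text{a.s.}$$

The moment condition is optimal. Let $X$ be uniform on $[0,1]$, and let $Y$ be any integrable response with $h\in L^2$ and $EY^2=\infty$. Then there are a class and a code such that, with $C\equiv1$, almost surely $\hat h_n$ does not converge to $h$ in $\mu$-probability.

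The main result says that the weight guarantees nothing more. For a permutation $\sigma$ of $\Gamma$, let $\hat h_n^\sigma$ be the estimator with penalty $C(f)L_1(\sigma(f))$. Give the permutations the topology whose basic open sets prescribe finitely many values. This is a Polish space, and a subset is *residual* if it contains a countable intersection of dense open sets.

*Proposition 2:* Fix a class, a code, and a weight. Suppose $EY^2<\infty$ and $h\notin\Gamma$. For any error measure $\Delta:\Gamma\to[0,\infty]$, the following are equivalent:

a) $\Delta(\hat h_n^\sigma)\to0$ a.s., for every $\sigma$;

b) $\Delta(\hat h_n^\sigma)\to0$ in probability, for a nonmeager set of $\sigma$;

c) $\Delta(f_k)\to0$ for every sequence $f_k\in\Gamma$ with $d_C(f_k,h)\to0$.

If c) fails, there is $\epsilon>0$ such that, for a residual set of $\sigma$, $\limsup_n\Delta(\hat h_n^\sigma)\ge\epsilon$ a.s. The implication from c) to a) also holds when $h\in\Gamma$.

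Condition c) involves neither the noise nor the code. Taking $\Delta(f)=\|f-h\|$ identifies all the weights that can replace (2), for each class and each regression function outside it. When c) fails, the proposition does not decide the behavior of a single prescribed code.

For weights built from moments, the condition becomes explicit. For $2<p\le\infty$, put

$$\theta=1-\frac2p,\qquad \kappa_p(f)=\left(\frac{\|f\|_p}{\|f\|}\right)^{2/\theta}\quad(f\ne0).$$

Thus $\kappa_4(f)=Ef^4(X)/(Ef^2(X))^2$ is the uncentered kurtosis. Say that $C$ *dominates* $\kappa_p$ on a set $\mathcal F\subset L^p$ if

$$\inf\left\{\frac{C(f)}{\kappa_p(f)}:f\in\mathcal F,\ \|f\|\ge a\right\}>0\qquad\text{for every }a>0.$$

*Proposition 3:* Let $2<p\le\infty$.

a) If $\Gamma\subset L^p$ and $C$ dominates $\kappa_p$ on $\Gamma$, then $\|\hat h_n-h\|\to0$ a.s. for every code and every $Y$ with $EY^2<\infty$.

b) Let $X$ be uniform on $[0,1]$, and let $C(f)=\Phi(\|f\|,\|f\|_p)$ for an arbitrary function $\Phi\ge1$. The conclusion of a) holds for every class $\Gamma\subset L^p$ if and only if $C$ dominates $\kappa_p$ on $L^p$.

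One weight that qualifies is

$$C_p(f)=1+\left(\frac{\|f\|_p}{1+\|f\|}\right)^{2/\theta}.$$

The weight (2) exceeds $C_4$, so part a) contains the $L^2$ theorem of [3]. For a fixed fourth moment, (2) grows exponentially in $\|f\|^2$, whereas $C_4$ decreases. If each candidate is bounded, one may use $1+\sup_x f^2(x)$, which requires no knowledge of $\mu$.

We turn to rates. For $M>0$, let

$$v(M)=E\,\xi^2 1_{\{|\xi|>M\}},\qquad Z_M=\sum_{f\in\Gamma}e^{-L(f)/(16M^2)},$$

and define

$$\rho_n=R_n+\inf_{M>0}\left\{v(M)+\frac{M^2(1+\log^+Z_M)}n\right\}.$$

Call the noise *sub-Gaussian* if, for some $M$, $E(e^{t\xi}\mid X)\le e^{t^2M^2/2}$ for all real $t$.

*Proposition 4:* If $EY^2<\infty$, then $\rho_n\to0$ and $d_C(\hat h_n,h)=O_P(\rho_n)$. Suppose also that $2<p\le\infty$, $h\in L^p$, $\Gamma\subset L^p$, and $C\ge cC_p$ for some $c>0$. Then

$$\|\hat h_n-h\|^2=O_P\big(\rho_n^{1-2/p}\big).$$

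For sub-Gaussian noise, both bounds hold with $R_n$ in place of $\rho_n$.

For finite $p$, no choice of weight improves the exponent, even without noise.

*Proposition 5:* Let $X$ be uniform on $[0,1]$, let $2\le p<\infty$, and let $C:L^p\to[1,\infty)$ be any function. Fix $0<s<1$ and a positive sequence $\eta_n\downarrow0$. There are a bounded $h$, a class $\Gamma\subset L^p$, a code, and $c>0$ such that, for $Y=h(X)$, we have $R_n=O(n^{-s})$ and, almost surely,

$$\|\hat h_n-h\|^2\ge c\,(\eta_n n^{-s})^{1-2/p}\qquad\text{for all large }n.$$

In particular, for $h\in L^4$ and sub-Gaussian noise, the estimator with weight (2) has squared error $O_P(R_n^{1/2})$, and the exponent $1/2$ cannot be raised in general. The case $p=2$ shows that no weight defined on all of $L^2$ gives $L^2$ consistency for every class and code.

Chi and Geman also noted that Kullback–Leibler consistency can fail for densities. The same criterion governs that problem. Let the $X_i$ have density $q_0$, and let $\Gamma$ now be a countable set of probability densities, equipped with a code and a weight. Let $\hat q_n$ minimize $L(q)-\sum_{i\le n}\log q(X_i)$. Write $D$ for relative entropy, and put

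$$d_C(q,q_0)=\int q_0\min\left\{\log^+\frac{q_0}q,\ C(q)\right\}.$$

*Proposition 6:* If $\inf_{q\in\Gamma}D(q_0\|q)=0$, then $d_C(\hat q_n,q_0)\to0$ a.s. Suppose also that $q_0\notin\Gamma$ and that infinitely many members of $\Gamma$ lie outside some $L^1$ neighborhood of $q_0$. Then the conclusions of Proposition 2 hold with $\hat q_n^\sigma$ and $q_0$ in place of $\hat h_n^\sigma$ and $h$.

The choice $\Delta(q)=D(q_0\|q)$ gives the condition for Kullback–Leibler consistency under all permutations.

## Appendix

For functions of $(X,Y)$, let $\langle\cdot,\cdot\rangle_n$ and $|\cdot|_n$ be the inner product and norm under the empirical distribution of the first $n$ observations. Set

$$G_n(f)=|f-h|_n^2-2\langle\xi,f-h\rangle_n=|Y-f|_n^2-|\xi|_n^2,$$

$$J_n(f)=\frac{L(f)}n+G_n(f),\qquad Q_n(f)=\frac{L(f)}n+|f-h|_n^2.$$

Then $\hat h_n$ minimizes $J_n$. If $EY^2<\infty$, each $f\in\Gamma$ satisfies

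$$EG_n(f)=\|f-h\|^2,\qquad G_n(f)\to\|f-h\|^2\quad\text{a.s.}\tag{3}$$

The negative results come first. The proofs for Propositions 2 and 5 develop the unsampled spike idea of [3].

*Proof of Proposition 2 when c) fails:* For some $\epsilon>0$, the set $F=\{f:\Delta(f)\ge\epsilon\}$ has $\inf_F d_C(f,h)=0$. Let $\sigma_0$ be an injection of a finite set $S\subset\Gamma$ into $\Gamma$, and let $m\ge1$. We shall find $n\ge m$ and a finite injective extension $\sigma_1$ of $\sigma_0$ such that

$$P(\hat h_n^\sigma\notin F)\le2^{-m}\quad\text{for every permutation }\sigma\text{ extending }\sigma_1.\tag{4}$$

The plan is to give one short codeword to a member of $F$ and the other unused short codewords to functions that fit badly.

Since $h\notin\Gamma$, there is $\gamma\in(0,1)$ with $\|f-h\|^2>\gamma$ on $S$. Also $d_C(f,h)>0$ on $\Gamma$, so we can choose $f_k\in F\setminus S$ with $1\ge d_k=d_C(f_k,h)\to0$. Put

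$$n_k=\left\lceil C(f_k)/\sqrt{d_k}\,\right\rceil .$$

Then $n_k\to\infty$ and $1\le n_k/C(f_k)\le2/\sqrt{d_k}$. By subadditivity of $x\mapsto\min\{x,1\}$ on $[0,\infty)$,

$$E\min\{|f_k-h|_{n_k}^2,1\}\le\int\min\{(f_k-h)^2,n_k\}\,d\mu\le\frac{n_k}{C(f_k)}\,d_k\le2\sqrt{d_k}.\tag{5}$$

Hence $|f_k-h|_{n_k}\to0$ in probability. By Cauchy–Schwarz, so does $G_{n_k}(f_k)$.

Fix $z\in\Gamma\setminus\sigma_0(S)$, and note that $C(f_k)L_1(z)/n_k\le L_1(z)\sqrt{d_k}\to0$. Let $b=E\xi^2+1$. Using (3), fix $k$ so large that $n=n_k\ge m$ and, with probability at least $1-2^{-m-1}$,

$$\frac{C(f_k)L_1(z)}n+G_n(f_k)<\gamma,\qquad G_n(f)>\gamma\ \text{ for all }f\in S,\qquad|\xi|_n^2\le b.\tag{6}$$

Let $T$ be the finite set of elements outside $\sigma_0(S)\cup\{z\}$ at which $L_1\le n(b+1)$. For each integer $j\ge1$, choose $g_j\in\Gamma$ at distance less than $1/2$ from the constant $j$. These functions are distinct. Since

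$$|Y-g_j|_n\ge j-|g_j-j|_n-|Y|_n,$$

we have $G_n(g_j)\to\infty$ in probability as $j\to\infty$, with $n$ fixed. We can therefore choose a set $H$ of $|T|$ such functions, disjoint from $S\cup\{f_k\}$, so that with probability at least $1-2^{-m-1}$,

$$G_n(g)>\gamma\quad\text{for all }g\in H.\tag{7}$$

Let $\sigma_1$ extend $\sigma_0$ by sending $f_k$ to $z$ and $H$ onto $T$, and let $\sigma$ extend $\sigma_1$. Every $f\notin S\cup H\cup\{f_k\}$ has $L_1(\sigma(f))>n(b+1)$. On (6), its criterion value therefore exceeds $b+1-|\xi|_n^2\ge1$. So on (6) and (7), $f_k$ is the only candidate with criterion value below $\gamma$. This proves (4).

For fixed $m$, take the union, over all $\sigma_0$, of the basic open sets determined by $\sigma_1$. This union is open and dense. If $\sigma$ lies in it for every $m$, there are deterministic integers $n(m)\ge m$ with

$$P(\hat h^\sigma_{n(m)}\notin F)\le2^{-m}.$$

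Thus $\Delta(\hat h_n^\sigma)$ does not tend to zero in probability, and by Borel–Cantelli its upper limit is at least $\epsilon$ a.s. These $\sigma$ form a residual set, so b) fails. □

*Proof of the second part of Proposition 1:* For each $m\ge2$, divide $[0,1]$ into $m^3$ equal intervals. For each such interval $I$, place in $\Gamma$ the two functions

$$h+1\pm2\sqrt m\,1_I,\tag{8}$$

with $L=\sqrt m$. Complete $\Gamma$ by a dense sequence of further functions $h+b_j$, with each $b_j$ bounded and nonzero.

The random walk $nG_n(h+b_j)$ has integrable increments with positive mean, so it is a.s. bounded below. Choose $L(h+b_j)\ge j$ so large that

$$P(J_n(h+b_j)<0\text{ for some }n)\le2^{-j}.$$

Condition (1) holds. By Borel–Cantelli, only finitely many $j$ ever give a negative value, and for each of these $J_n(h+b_j)\to\|b_j\|^2>0$. Almost surely, then, $\inf_jJ_n(h+b_j)\ge0$ for all large $n$.

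Let $I_n$ be the interval of length $n^{-3}$ containing $X_n$. It contains an earlier observation with probability at most $n^{-2}$, so a.s. this happens finitely often. Since $E\xi^2=\infty$, the second Borel–Cantelli lemma gives $|\xi_n|\ge3\sqrt n$ infinitely often.

For large such $n$, put $t=2\sqrt n\,\operatorname{sign}\xi_n$ and $f=h+1+t1_{I_n}$. Then $t(\xi_n-1)\ge t^2=4n$, and

$$nJ_n(f)=\sqrt n+n-2\sum_{i\le n}\xi_i+t^2-2t(\xi_n-1)\le-3n+o(n)<0.$$

So infinitely often $\hat h_n$ has the form (8), in which case it equals $h+1$ on a set of measure at least $7/8$. □

*Proof of Proposition 5:* By Baire's theorem, for some integer $N$ the set $\{C\le N\}$ is dense in a ball of $L^p$. Shrinking the ball, we may assume that it has a bounded center $h$ and radius $3a$, with $0<a\le1$. We build a finite family of candidates for each scale $n\approx2^k$.

Put $r_k=2^{-sk}$ and $\ell_k=2^kr_k$. There is a positive integer $K$, depending only on $a$ and $s$, such that

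$$\frac{a^2r_k}4+\frac{\ell_k}n\le8n^{-s}\quad\Longrightarrow\quad2^{k-K}\le n\le2^{k+K}.\tag{9}$$

Indeed, the inequality on the left gives $(n/2^k)^s\le32/a^2$ and $(2^k/n)^{1-s}\le8$. Set

$$u_k=r_k\,\eta_{2^{k-K}},\qquad m_k=\left\lceil k\exp(2^{k+K+1}u_k)\right\rceil .$$

We use only those $k\ge\max\{K,2\}$ for which $u_k\le1/2$ and $\ell_k\ge N$. Note that $\log m_k=o(\ell_k)$.

Choose sets $B_{k,1},\ldots,B_{k,m_k}$ of measure $u_k$ that are independent under $\mu$. Independently of the others, each misses the first $2^{k+K}$ observations with probability at least $\exp(-2^{k+K+1}u_k)$. The probability that all are hit is at most $e^{-k}$. Thus a.s., for all large $k$,

$$\text{some }B_{k,j}\text{ contains none of }X_1,\ldots,X_{2^{k+K}}.\tag{10}$$

The functions of *level* $k$ are

$$g_k=h+a\sqrt{r_k},\qquad f_{k,j}=g_k+au_k^{-1/p}1_{B_{k,j}}\quad(1\le j\le m_k).$$

All lie within $2a$ of $h$ in $L^p$. Replace each such $f$ by an approximation $\tilde f$ with $C(\tilde f)\le N$. Choose the approximations distinct, and so close that $\|\tilde f-h\|$ is within a factor of two of $\|f-h\|$ and

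$$\sum_{f\text{ of level }k}\|\tilde f-f\|^2\le2^{-k}a^2r_k/k^2.$$

The maximal ergodic inequality states that $P(\sup_n|g|_n^2>t)\le\|g\|^2/t$. With Borel–Cantelli, it shows that a.s., for all large $k$,

$$|\tilde f-f|_n\le a\sqrt{r_k}/k\quad\text{for all }n\text{ and all }f\text{ of level }k.\tag{11}$$

Assign $L(\tilde f_{k,j})=\ell_k$ and $L(\tilde g_k)=2\ell_k$. Complete $\Gamma$ by a dense sequence of further bounded functions $b_j\ne h$. Since $\sup_n\{8n^{1-s}-n|b_j-h|_n^2\}$ is a.s. finite, we can choose $L(b_j)\ge jC(b_j)$ with

$$P(Q_n(b_j)\le8n^{-s}\text{ for some }n)\le2^{-j}.\tag{12}$$

Then $L_1=L/C$ is a code, because $L_1\ge\ell_k/N$ at level $k$ and $\log m_k=o(\ell_k)$.

There is no noise, so $J_n=Q_n$. Comparison with $\tilde g_k$ at $k=\lceil\log_2n\rceil$ gives $R_n\le8n^{-s}$ for large $n$. By (11), it also gives $Q_n(\hat h_n)\le8n^{-s}$ for large $n$, a.s. Since $h\notin\Gamma$, each fixed candidate is selected only finitely often. By (12), eventually no $b_j$ is selected. Hence $\hat h_n$ comes from a level $k=k(n)\to\infty$.

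By (11), every candidate of that level has $Q_n\ge a^2r_k/4+\ell_k/n$, so (9) applies. Take $j$ as in (10). For large $k$,

$$Q_n(\tilde g_k)-Q_n(\tilde f_{k,j})\ge\frac{\ell_k}n-a^2r_k\left[\Big(1+\frac1k\Big)^2-\Big(1-\frac1k\Big)^2\right]\ge r_k\Big(2^{-K}-\frac4k\Big)>0.$$

Thus $\hat h_n$ is not $\tilde g_k$, and must be one of the $\tilde f_{k,i}$. Using (9) once more,

$$\|\hat h_n-h\|^2\ge\frac{a^2}4u_k^{1-2/p}\ge\frac{a^2}4\big(2^{-sK}\eta_nn^{-s}\big)^{1-2/p}.\qquad\square$$

The positive results rest on three lemmas. The first is the classical method of mixtures [9], [10]. It uses Ville's inequality: a nonnegative supermartingale $S_n$ satisfies $P(\sup_nS_n\ge x)\le ES_0/x$.

*Lemma 1:* For each $f\in\Gamma$, let $T_f$ be a function of one observation with $Ee^{T_f}\le1$, and let $T_{f,i}$ be its value at observation $i$. Let $w(f)>0$, with $Z=\sum_fw(f)<\infty$. There is a random variable $W\ge0$, with $EW\le1+\log^+Z$, such that

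$$\sum_{i\le n}T_{f,i}\le-\log w(f)+W\qquad\text{for all }n\text{ and }f.$$

*Proof:* The process $S_n=\sum_fw(f)\exp(\sum_{i\le n}T_{f,i})$ is a nonnegative supermartingale with $S_0=Z$. Take $W=\log^+\sup_nS_n$. Then $P(W>t)\le\min\{1,Ze^{-t}\}$ for $t\ge0$, and integration bounds $EW$. □

The second lemma controls the error at the sample points. It splits the noise in a way that is standard in the consistency theory of least squares (cf. [4]).

*Lemma 2:* Suppose $\xi=\xi'+\xi''$, where $E(e^{t\xi'}\mid X)\le e^{t^2M^2/2}$ for all $t$. There is $W_M\ge0$, with $EW_M\le1+\log^+Z_M$, such that for all $n$ and $f$,

$$Q_n(f)\le2J_n(f)+8|\xi''|_n^2+\frac{16M^2W_M}n.$$

If $EY^2<\infty$, then for every $M>0$ there is such a decomposition with $E(\xi'')^2\le v(M)$.

*Proof:* Write $g=f-h$ and $t=1/(4M^2)$. Apply Lemma 1 with

$$T_f=t\xi'g-t^2M^2g^2/2,\qquad w(f)=e^{-L(f)/(16M^2)}.$$

Multiplication by $8M^2/n$ gives

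$$2\langle\xi',g\rangle_n\le\frac14|g|_n^2+\frac{L(f)}{2n}+\frac{8M^2W_M}n.$$

Also $2\langle\xi'',g\rangle_n\le\frac14|g|_n^2+4|\xi''|_n^2$. Substituting both bounds into $J_n(f)=Q_n(f)-2\langle\xi,g\rangle_n$ proves the inequality.

For the last assertion, take

$$\xi'=\xi1_{\{|\xi|\le M\}}-E(\xi1_{\{|\xi|\le M\}}\mid X).$$

Given $X$, this is centered and lies in an interval of length $2M$, so Hoeffding's lemma gives the exponential bound. Since $E(\xi\mid X)=0$, the remainder $\xi''$ is $\xi1_{\{|\xi|>M\}}$ minus its conditional mean. Its second moment is at most $v(M)$. □

The third lemma passes from the sample points to $\mu$.

*Lemma 3:* There is an a.s. finite random variable $V$ such that $d_C(f,h)\le VQ_n(f)$ for all $n$ and $f$.

*Proof:* Let $U_f=(f-h)^2(X)/C(f)$. Since $e^{-u}\le1-\frac12\min\{u,1\}$ for $u\ge0$,

$$Ee^{-U_f}\le\exp\left(-\frac{d_C(f,h)}{2C(f)}\right).$$

Apply Lemma 1 with $T_f=d_C(f,h)/(2C(f))-U_f$ and $w=e^{-L_1}$. Multiplication by $2C(f)/n$ gives

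$$d_C(f,h)\le2Q_n(f)+2WC(f)/n.$$

As $C(f)/n\le L(f)/n\le Q_n(f)$, we may take $V=2+2W$. □

*Proof of the first part of Proposition 1:* By (3) and the density of $\Gamma$, almost surely

$$\limsup_nJ_n(\hat h_n)\le\inf_{f\in\Gamma}\|f-h\|^2=0.$$

Lemma 2 and the strong law give $\limsup_nQ_n(\hat h_n)\le8v(M)$ a.s. for every positive integer $M$. Since $v(M)\to0$, we have $Q_n(\hat h_n)\to0$ a.s. Now apply Lemma 3. □

*Completion of the proof of Proposition 2:* A permuted code is a code. By Proposition 1, c) therefore implies a), whether or not $h\in\Gamma$. By Baire's theorem, a) implies b). The remaining assertions were proved above. □

*Proof of Proposition 3:* For $f\in\Gamma$, write $d=d_C(f,h)$ and $B=\{(f-h)^2>C(f)\}$. Then $\mu(B)\le d/C(f)\le d$. Splitting at $B$ and using Hölder's inequality,

$$\|f-h\|\le\sqrt d+\|h1_B\|+\|f\|_p\left(\frac d{C(f)}\right)^{\theta/2}.\tag{13}$$

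For a), we verify condition c) of Proposition 2. Suppose, to the contrary, that $d_k=d_C(f_k,h)\to0$ while $\|f_k-h\|\ge\epsilon>0$. Then $f_k\to h$ in $\mu$-probability. If $\|f_k\|\to0$ along a subsequence, then $h=0$, which contradicts $\|f_k-h\|\ge\epsilon$.

So $\|f_k\|$ is eventually bounded away from zero, and $C(f_k)\ge c\kappa_p(f_k)$ for some $c>0$. Since $h\in L^2$, the first two terms on the right of (13) tend to zero. We obtain

$$\|f_k-h\|\le o(1)+(d_k/c)^{\theta/2}\big(\|f_k-h\|+\|h\|\big).$$

This forces $\|f_k-h\|\to0$, a contradiction.

In b), only necessity remains. If domination fails, there are $a>0$ and $f_k\in L^p$ with $\|f_k\|\ge a$ and $C(f_k)/\kappa_p(f_k)\to0$. Put

$$u_k=1/\kappa_p(f_k)\le1,\qquad g_k=\|f_k\|\,u_k^{-1/2}1_{[0,u_k]}.$$

The functions $g_k$ and $f_k$ have the same $L^2$ norm and the same $L^p$ norm, hence the same weight. Thus $d_C(g_k,0)\le u_kC(f_k)\to0$, although $\|g_k\|\ge a$. Choose a class $\Gamma\subset L^p$ that contains every $g_k$ and omits $0$. For $Y=0$, Proposition 2 supplies a permutation of any given code under which $L^2$ consistency fails. □

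*Proof of Proposition 4:* The density of $\Gamma$ gives $R_n\to0$. Hence $\limsup_n\rho_n\le v(M)$ for every $M$, and $\rho_n\to0$.

Let $f_n^*$ attain $R_n$. Then $J_n(\hat h_n)\le J_n(f_n^*)$ and $EJ_n(f_n^*)=R_n$. By Lemma 2, for every $M$,

$$EQ_n(\hat h_n)\le2R_n+8v(M)+\frac{16M^2(1+\log^+Z_M)}n.$$

Thus $EQ_n(\hat h_n)\le16\rho_n$. For sub-Gaussian noise, take $\xi''=0$ and $M$ fixed. Since $R_n\ge1/n$, this gives $EQ_n(\hat h_n)=O(R_n)$. Markov's inequality and Lemma 3 yield the stated bounds on $d_C(\hat h_n,h)$.

Under the additional hypotheses, (13) and Hölder's inequality give

$$\|f-h\|\le\sqrt d+\|h\|_p\,d^{\theta/2}+(d/c)^{\theta/2}\big(1+\|h\|+\|f-h\|\big).$$

If $d\le1$ and $(d/c)^{\theta/2}\le1/2$, then $\|f-h\|^2$ is at most $d^\theta$ times a constant independent of $f$. For $f=\hat h_n$, these two conditions hold with probability tending to one. □

*Proof of Proposition 6:* Let $U_q=\log(q_0/q)(X)$, so that $Ee^{-U_q}\le1$. Redefine $G_n(q)$ as the sample mean of $U_q$, and keep $J_n=L/n+G_n$. Then $G_n(q)\to D(q_0\|q)$ a.s. The minimum of $J_n$ is a.s. attained, since $\sum_qe^{-nJ_n(q)}$ has finite expectation and a.s. has a positive term.

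Put $\lambda=1/(2C(q))$ and

$$\phi(u)=1-e^{-\lambda u}+\lambda(e^{-u}-1),\qquad\psi(x)=\frac12\int_0^x(1-e^{-u/2})\,du.$$

We have $\phi(0)=0$, and $\phi'(u)=\lambda e^{-\lambda u}(1-e^{-(1-\lambda)u})$ has the sign of $u$. On $[0,C(q)]$ we also have $\phi'\ge\lambda\psi'$. Hence $\phi(u)\ge\lambda\psi(\min\{u^+,C(q)\})$ for all $u\in(-\infty,\infty]$. Since $\psi$ is convex,

$$1-Ee^{-\lambda U_q}\ge E\phi(U_q)\ge\lambda\psi(d_C(q,q_0)).$$

Apply Lemma 1 with $T_q=\lambda[\psi(d_C(q,q_0))-U_q]$ and $w=e^{-L_1/4}$. This gives

$$\psi(d_C(q,q_0))\le J_n(q)+\frac1n\sup_{q'\in\Gamma}C(q')\left(2W-\frac{L_1(q')}2\right)^+.$$

The supremum is a.s. finite, because only finitely many of its terms are positive. Also $\limsup_nJ_n(\hat q_n)\le\inf_qD(q_0\|q)=0$ a.s. As $\psi$ is strictly increasing and $\psi(0)=0$, the first assertion follows. So does the implication from c) to a).

For the converse, we establish (4) again. By hypothesis, there are $\beta<1$ and infinitely many $q\in\Gamma$ with

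$$Ee^{-U_q/2}=\int\sqrt{qq_0}\le\beta.$$

Call these densities *remote*. Given $\sigma_0$ on $S$, choose $\gamma\in(0,1)$ with $\beta e^{\gamma/2}<1$ and $D(q_0\|q)>\gamma$ on $S$. Choose $q_k\in F\setminus S$, $d_k$, $n_k$, and $z$ as before. The calculation (5), with $U_{q_k}^+$ in place of $(f_k-h)^2$, shows that $G_{n_k}(q_k)^+\to0$ in probability. The first two conditions in (6) therefore hold at $n=n_k$ with probability tending to one.

Define $\sigma_1$ by sending $q_k$ to $z$ and a set $H$ of new remote densities onto the unused elements with $L_1\le4n$. For any permutation $\sigma$ extending $\sigma_1$, Markov's inequality gives

$$P(J_n(q)\le\gamma)\le e^{-L_1(\sigma(q))/2}\left(e^{\gamma/2}Ee^{-U_q/2}\right)^n .$$

On $H$ we have $Ee^{-U_q/2}\le\beta$. Outside $S\cup H\cup\{q_k\}$ we have $Ee^{-U_q/2}\le1$ and $L_1(\sigma(q))>4n$. The sum of these probabilities over $q\notin S\cup\{q_k\}$ is thus at most

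$$\max\{\beta e^{\gamma/2},e^{-1/2}\}^n\sum_{q\in\Gamma}e^{-L_1(q)/4}.$$

This bound does not depend on $\sigma$ and tends to zero as $k\to\infty$. Hence (4) holds for large $k$, and the category argument following its proof applies unchanged. □
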